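# Combining Black-Box Bandit Algorithms at Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is given $M$ bandit algorithms and must do nearly as well as the best one. General methods for this task pay a factor $\sqrt M$ in regret. A dependence on $\sqrt{\log M}$ has been obtained only for specially structured algorithms, and Agarwal et al. (2017) asked whether it is possible in general. We answer this question for contextual bandits with $K$ actions. If one of the algorithms has regret $C\sqrt n$ over $n$ adaptively chosen contexts, a polynomial-time master that treats all of them as black boxes has regret $O(\sqrt{KT\log M}+C\sqrt{KT\log T})$. Rewards may be stochastic or adversarial, and no stability, linearity or diversity condition is needed. The master also adapts to unknown $C$ and extends to large action sets with linear structure. We prove that the $K$-action bound and the price of not knowing $C$ are optimal up to logarithmic factors. We also prove that the assumption on contexts cannot be dropped. If the good algorithm is guaranteed to work only under the true context distribution, every master has regret $\Omega(\min\{C\sqrt{MT},(KC^2)^{1/3}T^{2/3},T\})$.

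## 1 Introduction

A bandit algorithm commits to a model of the rewards, such as a feature map, a kernel or a policy class. When several models are plausible, one can build a *base* algorithm for each and let a *master* choose among them. CORRAL (Agarwal et al., 2017) and regret balancing (Abbasi-Yadkori et al., 2020) do this for very general bases. They give each round to a single base, and their regret grows at least as $\sqrt M$ with the number of bases.

For $M$ fixed policies over $K$ actions, EXP4 has regret $O(\sqrt{KT\log M})$ (Auer et al., 2002), because one observation informs all the policies. Moradipari et al. (2022) obtained a $\sqrt{\log M}$ dependence for $M$ linear models that must themselves be learned. To do so, they replaced the base algorithms by least-squares predictors and aggregated the predictions. This leaves open whether the improvement depends on linear regression, or whether arbitrary learning algorithms can be combined as cheaply as fixed policies.

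We show that they can, at the cost of a factor $\sqrt{K\log T}$ on the regret of the best base. We require only that its guarantee holds when contexts are chosen adaptively. This is the usual form of the guarantees for OFUL, SquareCB and EXP4. Our results are as follows.

1. **Upper bound.** If some base has regret $C\sqrt n$, our master has regret $\widetilde O(\sqrt{KT}\,(C+\sqrt{\log M}))$ (Theorem 3.1). The theorem also covers nonparametric rates $Cn^\alpha$, unknown $C$ and $\alpha$, and linear action sets of any size. The best base may also change over time (Corollary 3.5).
2. **Optimality.** The factor $\sqrt K$, and the trade-off that arises when $C$ is unknown, are unavoidable even when the bases are instances of EXP4 (Theorem 4.1).
3. **Limits.** Suppose the base's guarantee holds only for the true i.i.d. contexts. Then no master has both a $\sqrt T$ rate and a logarithmic dependence on $M$ (Theorem 4.2). The same is true in episodic reinforcement learning with horizon two.

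The difficulty is that a base learns only from actions that it would have played. The master can pass it an observation by rejection sampling, but the possible acceptance rate depends on what the base proposes. Using the worst-case rate in every round gives regret $T^{2/3}$. Using the best rate in each round controls only a reweighted regret, which says little about rounds where the base proposes an unpopular action.

We keep a *queue of copies* of each base. The first copy is given the largest acceptance probability that the master's action distribution allows, then the second, and so on until these probabilities sum to one. The same probabilities serve as the weights with which the copies' proposals are mixed. The reweighted regrets of the copies then add up to the ordinary regret of the mixture. An unpopular base needs many copies, but the average number, under the master's weights, is only $O(K)$. A small bonus in the exponential weights update pays for them.

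## 2 Problem Formulation

We describe the protocol, two kinds of guarantee that a base may have, and the way observations are shared. Throughout, $M\ge3$ (bases may be duplicated) and $\ell=\log(9T)$.

### 2.1 Contextual Bandits and Base Algorithms

In round $t\in[T]$, an adversary who has seen the past chooses $z_t=(x_t,\nu_t)$. Here $x_t$ is a context, and $\nu_t(a)$ is a reward law on $[0,1]$ with mean $\mu_t(a)$, for each action $a\in[K]$. The learner sees $x_t$, plays $A_t$, and observes $Y_t\sim\nu_t(A_t)$. Given a benchmark $v(z)\in[0,1]$, the regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(v(z_t)-\mu_t(A_t)\big).$$
The choice $v(z)=\max_a\mu(a)$ gives the regret used in stochastic bandits. The choice $v(z)=\mu(\pi(x))$ gives the regret to a policy $\pi$.

A *base* is a function that maps its own history of (context, action, reward) triples and a new context to a distribution $q$ over actions. We call $q$ its *proposal*. For a deterministic algorithm it is a point mass. The master may create copies of a base, ask a copy for its proposal, and *feed* a copy by appending a triple to its history. Our algorithm uses no other access.

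### 2.2 Robust-Base Setting

Let $\mathcal Z$ be a set of pairs $(x,\nu)$. For a stochastic model, $\mathcal Z$ consists of the pairs consistent with the true reward function. For adversarial rewards it consists of all pairs.

**Definition 2.1.** Let $\alpha\in[1/2,1)$. A base is *$(C,\alpha)$-robust* for $(\mathcal Z,v)$ if the following holds. Consider any randomized adaptive adversary that presents $N\le T$ rounds from $\mathcal Z$, deciding before each round whether to continue. Then the base, running alone, satisfies
$$\mathbb E\sum_{s=1}^N\big(v(z_s)-\langle q_s,\mu_s\rangle\big)\le C\,(\mathbb EN)^\alpha .$$

**Assumption 2.2.** All rounds lie in $\mathcal Z$, and some base $i_*\in[M]$ is $(C,\alpha)$-robust for $(\mathcal Z,v)$.

The master need not know $i_*$, $\mathcal Z$, $v$, $C$ or $\alpha$. The other bases are arbitrary.

The stopping time in Definition 2.1 is a mild requirement. For the benchmark $\max_a\mu(a)$, any fixed-horizon bound $Cn^\alpha$ against adaptive contexts gives $(4C,\alpha)$-robustness by doubling. This covers OFUL (Abbasi-Yadkori et al., 2011) and SquareCB (Foster & Rakhlin, 2020). Anytime EXP4 over a class $\Pi$ is $(2\sqrt{K\log|\Pi|},1/2)$-robust for adversarial rewards and every $\pi\in\Pi$. Appendix A.1 verifies both claims.

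### 2.3 Fixed-Distribution Setting

Here the $z_t$ are i.i.d., $\nu_t$ is a fixed function of $x_t$, and $v(z)=\max_a\mu(a)$. We call a base *$C$-good* if, when run alone in this one environment, its regret after $n$ rounds is at most $C\sqrt n$ for all $n\le T$. Nothing is promised if its contexts are filtered. Guarantees of this kind are assumed by Abbasi-Yadkori et al. (2020) and Pacchiano et al. (2020b).

### 2.4 Sharing Rule

A sharing rule turns a play of the master's distribution $p$ into a play of a proposal $q$, with some probability.

**Definition 2.3.** Let $D,\sigma\ge1$. A *$(D,\sigma)$-sharing rule* gives, for each context, a distribution $p^0$ and a *capacity* $c(p,q)\in[0,1]$ that is continuous in $p$. They must satisfy two conditions.

**(S1)** For every $\rho\le c(p,q)$, a randomized procedure takes $A\sim p$ and $Y\sim\nu(A)$ and outputs a pair $(a,y)$ with probability $\rho$. Conditionally on an output, $a\sim q$ and $y\sim\nu'(a)$. The laws $\nu'$ are supported on $[-\sigma,\sigma]$ and have the same means as $\nu$. The pair $(x,\nu')$ lies in $\mathcal Z$ and has the same benchmark as $(x,\nu)$.

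**(S2)** Let $\gamma\in[\frac1{3T},\frac12]$ and $p=(1-\gamma)\sum_j\omega_jq_j+\gamma p^0$, where $\omega$ is a probability vector. Then
$$c(p,q)\ge\frac\gamma D\quad\text{for all }q,\qquad\qquad\sum_j\frac{\omega_j}{c(p,q_j)}\le2D .$$

**Lemma 2.4.**

(a) Every $K$-action problem has a $(K,1)$-sharing rule. It has $p^0$ uniform and $c(p,q)=\min_{a:q(a)>0}p(a)/q(a)$. It outputs $(A,Y)$ with probability $\rho\,q(A)/p(A)$.

(b) Suppose $\mu_t(a)=\langle\psi(x_t,a),\vartheta_t\rangle$ for a known $\psi(x,a)\in\mathbb R^d$ and arbitrary unknown vectors $\vartheta_t$. Suppose also that $\mathcal Z$ allows all reward laws on $[-2d,2d]$ with the prescribed means, and that $v$ depends on the laws only through their means. Then there is an $(\ell,2d)$-sharing rule, whatever the value of $K$.

Part (a) is rejection sampling, and it is all that the main result needs. Part (b) covers the large-action model of Foster et al. (2020). There the bases may use entirely different models for the dependence of $\vartheta_t$ on the context. Their constant $C$ must be valid for noise of range $2d$.

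## 3 Algorithm for Robust Bases

Our master, *queued Hedge* (Q-Hedge), has one tuning parameter $B\in(0,T]$. It is the amount of regret set aside for training the bases. We may assume $T\ge D\log M$, since otherwise the bound below is trivial. Set
$$J=\Big\lceil2\sqrt{DT/\log M}\Big\rceil,\qquad\gamma=\frac DJ,\qquad\eta=\frac1{2\sigma J},\qquad\beta=\frac B{DT}.$$
Then $2D\le J\le3T$, so $\gamma\in[\frac1{3T},\frac12]$. Also $\beta\le1$.

The master keeps $J$ copies of each base. Let $q_{ik}$ be the proposal of copy $k$ of base $i$, and let $w$ be the master's distribution over bases. For probability vectors $\rho_i=(\rho_{i1},\dots,\rho_{iJ})$, define
$$\bar q_i=\sum_k\rho_{ik}q_{ik},\qquad b_i=\sum_kk\,\rho_{ik},\qquad p=(1-\gamma)\sum_iw_i\bar q_i+\gamma p^0.\tag{1}$$
We call $\bar q_i$ the *pooled proposal* of base $i$ and $b_i$ its *queue depth*. The master chooses $\rho$ by solving
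$$\text{minimize }\sum_iw_ib_i\quad\text{subject to}\quad\rho_{ik}\le c(p,q_{ik})\ \text{ for all }i,k.\tag{2}$$

> **Algorithm 1: Q-Hedge**
>
> Create $J$ copies of each base with empty histories. Let $w_1$ be uniform on $[M]$.
>
> For $t=1,\dots,T$:
>
> 1. Observe $x_t$ and collect the proposals $q_{t,ik}$.
> 2. Solve (2) with $w=w_t$ to obtain $\rho_t$. Define $\bar q_{t,i}$, $b_{t,i}$ and $p_t$ by (1).
> 3. Play $A_t\sim p_t$ and observe $Y_t$.
> 4. For each copy $(i,k)$, run procedure (S1) with $\rho=\rho_{t,ik}$. If it outputs $(a,y)$, feed $(x_t,a,y)$ to that copy.
> 5. Let $\hat y_{t,i}$ be the sum of the rewards just fed to copies of base $i$. Set $g_{t,i}=\hat y_{t,i}+\beta b_{t,i}$ and $w_{t+1,i}\propto w_{t,i}e^{\eta g_{t,i}}$.

**Remark (Computation).** Under Lemma 2.4(a), the constraints of (2) read $\rho_{ik}q_{ik}(a)\le p(a)$. Since $p$ is affine in $\rho$, problem (2) is a linear program. It is also one under Lemma 2.4(b) (Appendix A.2). A round takes $MJ$ queries to the bases, at most $MJ$ updates, and further time polynomial in $M$, $K$, $d$ and $T$.

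### 3.1 Regret Analysis of Q-Hedge

We give the bound and the three lemmas behind it. Complete proofs are in Appendix B.

**Theorem 3.1.** Let Assumption 2.2 hold, and let Q-Hedge use a $(D,\sigma)$-sharing rule. Put $\bar R=CT^\alpha(D\ell)^{1-\alpha}$. Then for every $B\in(0,T]$,
$$\mathcal R(T)\le10\sigma\sqrt{DT\log M}+6B+B\,(\bar R/B)^{1/\alpha}.$$
In particular, with $K$ actions and $\alpha=1/2$,
$$\mathcal R(T)\le10\sqrt{KT\log M}+6B+\frac{C^2KT\ell}{B}.\tag{3}$$
If $C>0$ is known, the choice $B=\min\{T,C\sqrt{KT\ell}\}$ gives
$$\mathcal R(T)\le10\sqrt{KT\log M}+7C\sqrt{KT\log(9T)}.\tag{4}$$

***Proof Sketch.*** The argument has three steps.

**Step 1.** The regret of a pooled proposal is controlled by its total queue depth.

**Lemma 3.2.** Let $b=\mathbb E\sum_tb_{t,i_*}$. Then
$$\mathbb E\sum_{t=1}^T\big(v(z_t)-\langle\bar q_{t,i_*},\mu_t\rangle\big)\le C\,T^{2\alpha-1}(\ell b)^{1-\alpha}.$$

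**Step 2.** On average over the bases, the queues are short.

**Lemma 3.3.** For all weights and proposals, problem (2) is feasible and its value is at most $3D$.

**Step 3.** The bonus therefore costs the master little, while each base is credited with its own depth.

**Lemma 3.4.** For every $i\in[M]$,
$$\mathbb E\sum_{t=1}^T\langle\bar q_{t,i}-p_t,\mu_t\rangle\le10\sigma\sqrt{DT\log M}+6B-\beta\,\mathbb E\sum_{t=1}^Tb_{t,i}.$$

The negative term in Lemma 3.4 absorbs the dependence on $b$ in Lemma 3.2, and the theorem follows (Appendix B.4).

Since adding bases is cheap, we can start a fresh queue for every base in every round. This gives a black-box reduction from switching regret to ordinary regret.

**Corollary 3.5.** Suppose $[T]$ is split in advance into $S$ unknown intervals. Suppose that Assumption 2.2 holds on each interval with $\alpha=1/2$ and a common $C>0$, but with its own $\mathcal Z$, $v$ and $i_*$. Given $S$, $C$ and a $(D,\sigma)$-sharing rule from Lemma 2.4, a polynomial-time variant of Q-Hedge has
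$$\mathcal R(T)\le10\sigma\sqrt{SDT\log(MT)}+7C\sqrt{SDT\ell}.$$

### 3.2 Related Work (Upper Bounds)

**General bases.** CORRAL (Agarwal et al., 2017) and its refinements (Foster et al., 2020; Pacchiano et al., 2020b; Marinov & Zimmert, 2021) have regret polynomial in $M$. So do masters based on regret balancing or confidence bounds (Abbasi-Yadkori et al., 2020; Pacchiano et al., 2020a; Cutkosky et al., 2020). For known $C$, the best rate in this line is $\widetilde O(C\sqrt{MT})$. Bound (4) replaces $M$ by $K$ and adds only the cost of aggregating $M$ fixed policies. Our master runs many copies of each base, so it needs more computation than these methods.

**Special bases.** Maillard & Munos (2011) combined EXP3-type learners at logarithmic cost, with regret of order $T^{2/3}$. Moradipari et al. (2022) obtained $\widetilde O(\sqrt{KdT\log M})$ for $M$ linear models of dimension $d$. Luo et al. (2022) gave sufficient conditions on the bases and their loss estimators, and verified them for a switching problem in linear bandits. Kassraie et al. (2023) treated linear models with an exploratory action distribution and left general reward classes open.

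To our knowledge, Theorem 3.1 is the first bound with a $\sqrt T$ rate and logarithmic dependence on $M$ for black-box bases. Specialized methods can be sharper in other parameters. For example, (4) with OFUL bases depends linearly on the feature dimension, whereas the bound of Moradipari et al. depends on its square root.

**Borrowed techniques.** Replaying data to a bandit algorithm by rejection sampling follows Li et al. (2011). Bonuses that offset poor coverage appear in EXP4.P (Beygelzimer et al., 2011), Foster et al. (2020) and Luo et al. (2022). Ordered pools of copies are used for delayed feedback (Joulani et al., 2013) and online boosting (Beygelzimer et al., 2015). Allen-Zhu et al. (2018) define an action distribution by a fixed point. The new step here is to make each copy's mixing weight equal to its feeding probability, and to bound the resulting queue depth.

## 4 Lower Bounds

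Both lower bounds hold for arbitrary learners, including those that know the code of the bases. All environments in this section have i.i.d. contexts, and the benchmark is the best action. We write $c_0$ for a positive absolute constant.

### 4.1 Analysis of the Two Settings

The first result concerns robust bases. Complete proofs are in Appendix C.

**Theorem 4.1.** Let $M\ge K\ge3$ and $C^2\ge100\log(64T)$. There are $M$ bases, one of which plays a fixed action while the others are instances of EXP4, with the following property. Suppose a learner has regret at most $B>0$ in every environment where the fixed action is optimal. Then in some environment for which one of the bases is $(C,1/2)$-robust,
$$\mathcal R(T)\ge c_0\min\Big\{T,\ \frac{C^2KT}B\Big\}.$$

This matches the last term of (3) up to the factor $\ell$. Taking $B$ to be the learner's worst-case regret gives the lower bound $\Omega(\min\{T,C\sqrt{KT}\})$ for known $C$. The term $\sqrt{KT\log M}$ is needed, up to a factor $\sqrt{\log K}$, even for fixed policies (Seldin & Lugosi, 2016). So (4) is optimal up to factors logarithmic in $K$ and $T$.

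The second result concerns the fixed-distribution setting.

**Theorem 4.2.** Let $K\ge3$ and $C^2\ge100\log(64T)$. For every $M$ there are $M$ deterministic bases such that every learner has
$$\mathcal R(T)\ge c_0\min\big\{T,\ C\sqrt{MT},\ (KC^2)^{1/3}T^{2/3}\big\}$$
in some environment where one of the bases is $C$-good.

The second term is the rate of the general masters in Section 3.2. The third is attained by a standard replay argument.

**Proposition 4.3.** In the fixed-distribution setting with known $C>0$, there is a master with regret at most $2(KC^2)^{1/3}T^{2/3}+\sqrt{2KT\log M}+1$.

For example, take $K=3$, $M=T$ and $C^2=100\log(64T)$. The optimal regret is $\widetilde\Theta(\sqrt T)$ if the best base is robust, and $\widetilde\Theta(T^{2/3})$ if it is only $C$-good.

***Proof Sketch.*** The two lower bounds share one construction.

**Step 1.** We hide a key $\theta$, uniform on $\{0,1\}^L$. Each context contains a fresh uniform vector $\xi\in\{0,1\}^L$, and we write $\chi_\theta(\xi)=(-1)^{\langle\theta,\xi\rangle}$. Fix $\Delta\in(0,1/2]$ and consider two laws, $P$ and $P_0$.

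- Two actions, $+$ and $-$, form the *hidden pair*. Their rewards are Bernoulli, with means $\frac12\pm\Delta\chi_\theta(\xi)$ under $P$ and $\frac12$ under $P_0$.
- Some known context-action pairs are *probes*. Under both laws, the reward of a probe is $(1+\chi_\theta(\xi))/8$.
- All other observations are independent of $\theta$ and have the same law under $P$ and $P_0$.
- Every action outside the hidden pair has mean at most $\frac12+\frac\Delta2$.

A learner *overdraws* if it plays the hidden pair more than $L/(32\Delta^2)$ times or makes more than $L/2$ probes.

**Lemma 4.4.** Let $L\ge10\log(64T)$. If a learner overdraws with probability at most $1/4$ under $P_0$, then its regret under $P$ is at least $\Delta T/8$.

**Step 2.** We offer many candidate keys and make overdrawing costly under $P_0$. For Theorem 4.1, each of $\Theta(K)$ pairs of actions is a candidate. For Theorem 4.2, each base has its own key, and its probes are available only on its own rare set of contexts. One base running alone probes rarely. A master must pay for the probes of all the bases.

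**Remark (Reinforcement learning).** Theorem 4.2 rules out an analogue of Theorem 3.1 for episodes of length two. Add a first step with a single state and no reward, from which every action leads to a random context. An adversary who chooses initial states then has no power. The bases in the proof also satisfy their bound at stopping times, so they are robust in the episodic sense. The lower bound is unchanged.

### 4.2 Related Work (Lower Bounds)

Without a bound on $K$, a factor $\sqrt M$ is unavoidable because the bases may be $M$ different arms. Theorem 4.2 shows that in the fixed-distribution setting it persists with three actions, until the regret reaches order $T^{2/3}$.

Trade-offs of the form $B$ versus $1/B$ go back to Lattimore (2015). They were proved for model selection by Pacchiano et al. (2020b) and Marinov & Zimmert (2021). The environment in Theorem 4.1 adapts the construction of Marinov and Zimmert, which has one safe action and one pair of actions hiding a policy. We use $\Theta(K)$ such pairs, while each base still faces only two actions. This is the source of the extra factor $K$.

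## 5 Conclusions

Bandit algorithms that share $K$ actions and tolerate adaptive contexts can be combined at a cost logarithmic in their number, without opening them up. The resulting bound is optimal up to logarithmic factors, and tolerance to adaptive contexts cannot be dropped.

Three questions remain. We do not know whether the factor $\sqrt{\log T}$ in (4) is necessary, or whether far fewer copies per base would suffice. We also do not claim that the dependence on $d$ obtained from Lemma 2.4(b) is optimal.

## A Proofs of Section 2

### A.1 Examples of Robust Bases

**Doubling.** Restart the base in epochs of lengths $1,2,4,\dots$. The epoch of length $2^j$ begins exactly when $N\ge2^j$. For the benchmark $\max_a\mu(a)$, the regret of each round is nonnegative, so completing an interrupted epoch can only increase it. Conditionally on beginning, this epoch therefore contributes at most $C2^{j\alpha}$. By Jensen's inequality, the total is at most
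$$C\,\mathbb E\sum_{j:\,2^j\le N}2^{j\alpha}\le4C\,\mathbb E[N^\alpha]\le4C(\mathbb EN)^\alpha .$$

**EXP4.** Use importance-weighted losses $\hat l_s\ge0$, policy weights $\omega_s$, and rates $\eta_s=\sqrt{\log|\Pi|/(Ks)}$. The standard exponential weights inequality (see Bubeck & Cesa-Bianchi, 2012, Chapters 3 and 4) holds on every sample path and for every $n$:
$$\sum_{s\le n}\big(\langle\omega_s,\hat l_s\rangle-\hat l_s(\pi)\big)\le\frac{\log|\Pi|}{\eta_n}+\sum_{s\le n}\frac{\eta_s}2\langle\omega_s,\hat l_s^{\,2}\rangle .$$
The losses are conditionally unbiased, and $\langle\omega_s,\hat l_s^{\,2}\rangle$ has conditional mean at most $K$. The event $\{N\ge s\}$ is decided before round $s$. Taking $n=N$ and expectations gives the bound $2\sqrt{K\log|\Pi|}\;\mathbb E\sqrt N$, and Jensen's inequality finishes the proof.

### A.2 Proof of Lemma 2.4

**(a)** The procedure outputs action $a$ with probability $p(a)\cdot\rho q(a)/p(a)=\rho q(a)$. Acceptance does not depend on the reward, so (S1) holds with $\nu'=\nu$. For (S2), we have $c(p,q)\ge\min_ap(a)\ge\gamma/K$, and
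$$\sum_j\frac{\omega_j}{c(p,q_j)}\le\sum_a\frac{\sum_j\omega_jq_j(a)}{p(a)}\le\frac K{1-\gamma}\le2K .$$

**(b)** Fix the context and omit it from the notation. Every nonempty set of actions has a *spanner*: a nonempty subset $\mathcal B$ of size at most $d$ such that each action $a$ in the set satisfies $\psi(a)=\sum_{e\in\mathcal B}\kappa_e\psi(e)$ with $|\kappa_e|\le2$. A spanner can be found in polynomial time (Awerbuch & Kleinberg, 2004). Let $p^0$ be uniform on a spanner of $[K]$.

A *certificate for $a$ of mass $m$* is a pair $\lambda\in\mathbb R_{\ge0}^K$, $u\in\mathbb R^K$ with
$$\sum_e\lambda_e=m,\qquad|u_e|\le2d\,\lambda_e,\qquad\sum_eu_e\psi(e)=m\,\psi(a).$$
Certificates for the same action can be added and scaled. Define $c(p,q)$ as the largest $c$ for which there are certificates $(\lambda^a,u^a)$ of mass $cq(a)$, one for each action $a$, with $\sum_a\lambda^a\le p$.

This is a feasible and bounded linear program with right-hand side $p$. Its value is therefore continuous in $p$, and it is at most $1$. Adding the certificates as variables makes (2) a linear program.

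*Condition (S1).* Scale the certificates to have masses $\rho q(a)$. When $A=e$, output $(a,\,Yu^a_e/\lambda^a_e)$ with probability $\lambda^a_e/p(e)$. Action $a$ is then output with probability $\rho q(a)$. Its reward lies in $[-2d,2d]$ and has conditional mean $\sum_eu^a_e\mu(e)/(\rho q(a))=\mu(a)$.

*Condition (S2).* Let $\bar q=\sum_j\omega_jq_j$. Drain the mass of $\bar q$ over the time interval $[0,1]$ as follows. Take a spanner $\mathcal B$ of the actions that still have mass. Drain each of its members at rate $1/|\mathcal B|$ until one is empty, and repeat. Let $\tau(a)$ be the time at which $a$ becomes empty, with $\tau(a)=0$ if $\bar q(a)=0$.

At every time $s<\tau(a)$, the current spanner represents $\psi(a)$ with some coefficients $\kappa(s)$. Let $\lambda$ be the mass drained by time $\tau(a)$, and let $u=\int_0^{\tau(a)}\kappa(s)\,ds$. Each member of a spanner drains at rate at least $1/d$, so $|u_e|\le2d\lambda_e$. Thus $a$ has a certificate of mass $\tau(a)$ with $\lambda\le\bar q$.

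The action $a$ also has a certificate of mass $1$ with $\lambda=p^0$. Combining the two gives a certificate of mass $m_a=(1-\gamma)\tau(a)+\gamma$ with $\lambda\le p$.

Given $q$, put $c=(\sum_aq(a)/m_a)^{-1}$ and scale the certificate for $a$ by $cq(a)/m_a$. These factors sum to one, so $c(p,q)\ge c\ge\gamma$. Finally, all the mass of $a$ is drained at times $s\le\tau(a)$, and the total drain rate is one. Hence
$$\sum_j\frac{\omega_j}{c(p,q_j)}\le\sum_a\frac{\bar q(a)}{m_a}\le\int_0^1\frac{ds}{(1-\gamma)s+\gamma}=\frac{\log(1/\gamma)}{1-\gamma}\le2\ell .\qquad\blacksquare$$

## B Proofs of Section 3

Let $\mathcal F_t$ contain everything up to and including the choice of $z_t$ and $\rho_t$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$.

### B.1 Proof of Lemma 3.2

Fix copy $k$ of base $i_*$ and drop the index $i_*$. By (S1), given $\mathcal F_t$, round $t$ can be generated in the following order without changing its law.

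1. Toss a coin with success probability $\rho_{t,k}$.
2. On success, the copy draws $a\sim q_{t,k}$ and receives $y\sim\nu'_t(a)$.
3. Sample the rest of the round from its conditional law given the coin and the pair $(a,y)$, if there is one.

Everything other than this copy therefore forms a randomized adaptive adversary. It presents $(x_t,\nu'_t)\in\mathcal Z$ whenever the coin succeeds, and it stops when the $T$ real rounds are over. It can compute the copy's proposals itself, because they are functions of the copy's history and the context.

The expected number of rounds presented is $n_k=\mathbb E\sum_t\rho_{t,k}$. The rounds presented have the same means and benchmarks as the real ones. So Definition 2.1 gives
$$\mathbb E\sum_t\rho_{t,k}\big(v(z_t)-\langle q_{t,k},\mu_t\rangle\big)\le Cn_k^\alpha .$$

Sum over $k$. Since $\sum_k\rho_{t,k}=1$, the left side becomes the quantity in the lemma. On the right we have $\sum_kn_k=T$, $\sum_kkn_k=b$, and $\sum_{k\le J}1/k\le1+\log(3T)\le\ell$. Hölder's inequality with weights $2\alpha-1$, $1-\alpha$ and $1-\alpha$ gives
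$$\sum_kn_k^\alpha=\sum_kn_k^{2\alpha-1}(kn_k)^{1-\alpha}k^{-(1-\alpha)}\le T^{2\alpha-1}\,b^{1-\alpha}\,\ell^{1-\alpha}.\qquad\blacksquare$$

### B.2 Proof of Lemma 3.3

For a distribution $r$ over actions, put $p=(1-\gamma)r+\gamma p^0$ and $c_{ik}=c(p,q_{ik})$. By (S2), $c_{ik}\ge\gamma/D=1/J$. Fill each queue in order:
$$\rho_{ik}(r)=\min\Big\{1,\sum_{j\le k}c_{ij}\Big\}-\min\Big\{1,\sum_{j<k}c_{ij}\Big\}.$$
Then $\rho_i(r)$ is a probability vector, it is continuous in $r$, and $\rho_{ik}(r)\le c_{ik}$.

By Brouwer's theorem, the map $r\mapsto\sum_{i,k}w_i\rho_{ik}(r)q_{ik}$ has a fixed point. At that point $p$ agrees with (1), so $\rho(r)$ is feasible for (2).

Let $m_i$ be the last index with $\rho_{im_i}>0$. For every $k<m_i$ we have $\rho_{ik}=c_{ik}$. Therefore
$$b_i\le m_i\le1+\sum_k\frac{\rho_{ik}}{c_{ik}} .$$
Applying (S2) with the weights $w_i\rho_{ik}$ gives $\sum_iw_ib_i\le1+2D\le3D$. The feasible set is compact, so the minimum is attained. $\blacksquare$

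### B.3 Proof of Lemma 3.4

By (S1),
$$\mathbb E_t\,\hat y_{t,i}=\sum_k\rho_{t,ik}\langle q_{t,ik},\mu_t\rangle=\langle\bar q_{t,i},\mu_t\rangle .$$

Let $F_{t,i}$ be the number of copies of base $i$ fed in round $t$, so that $|\hat y_{t,i}|\le\sigma F_{t,i}$. Copies $j\le k$ are both fed with probability at most $\rho_{t,ik}$. Hence
$$\mathbb E_tF_{t,i}^2\le\sum_k(2k-1)\rho_{t,ik}\le2b_{t,i}.$$
Since $b_{t,i}\le J$, it follows that $\mathbb E_tg_{t,i}^2\le(4\sigma^2+2\beta^2J)\,b_{t,i}$. Lemma 3.3 and $\beta\le1\le\sigma$ now give
$$\eta\,\mathbb E_t\sum_jw_{t,j}g_{t,j}^2\le\frac{6\sigma D}J+3\beta D.\tag{5}$$

We have $|\eta g_{t,j}|\le\eta(\sigma J+\beta J)\le1$. Apply $e^x\le1+x+x^2$, valid for $x\le1$, to the potential $\log\sum_j\exp(\eta\sum_{s\le t}g_{s,j})$. This gives the usual inequality
$$\sum_tg_{t,i}\le\sum_t\sum_jw_{t,j}g_{t,j}+\frac{\log M}\eta+\eta\sum_t\sum_jw_{t,j}g_{t,j}^2.\tag{6}$$

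By (1), Lemma 3.3 and $\mu_t\in[0,1]^K$,
$$\mathbb E_t\sum_jw_{t,j}g_{t,j}\le\langle p_t,\mu_t\rangle+\gamma+3\beta D .$$
Take expectations in (6) and use (5) and $\gamma=D/J$:
$$\mathbb E\sum_t\langle\bar q_{t,i}-p_t,\mu_t\rangle+\beta\,\mathbb E\sum_tb_{t,i}\le2\sigma J\log M+\frac{7\sigma DT}J+6\beta DT .$$
Because $T\ge D\log M$, the choice of $J$ gives $2J\log M\le6\sqrt{DT\log M}$ and $7DT/J\le4\sqrt{DT\log M}$. Also $\beta DT=B$. $\blacksquare$

### B.4 Proof of Theorem 3.1

Adding Lemmas 3.2 and 3.4 with $i=i_*$ gives
$$\mathcal R(T)\le10\sigma\sqrt{DT\log M}+6B+CT^{2\alpha-1}(\ell b)^{1-\alpha}-\beta b .$$
Let $X=B(\bar R/B)^{1/\alpha}$. Substituting $\beta=B/(DT)$ shows that
$$CT^{2\alpha-1}(\ell b)^{1-\alpha}=X^\alpha(\beta b)^{1-\alpha}\le X+\beta b .$$
This proves the general bound, and Lemma 2.4(a) gives (3). Bound (4) follows from (3) if $C\sqrt{KT\ell}\le T$. Otherwise it follows from $\mathcal R(T)\le T$. $\blacksquare$

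### B.5 Proof of Corollary 3.5

In each round $s$, create a new queue $(i,s)$ for every base $i$. A *schedule* splits $[T]$ into $S$ intervals and assigns to each interval a queue created in its first round. There are at most $(MT)^S$ schedules.

Run Q-Hedge with $(MT)^S$ in place of $M$, keeping exponential weights over schedules. A schedule receives the gain of its current queue. In (2), the weight of a queue is the total weight of the schedules currently using it. These totals can be computed by dynamic programming over the current queue and the number of intervals used, in the manner of Herbster & Warmuth (1998).

Lemma 3.3 holds for any weights, so the proof of Lemma 3.4 applies to every schedule. Choose the schedule that follows the true intervals and their robust bases. Let $b^{(j)}$ be the expected total depth of its queue on interval $j$.

Apply Lemma 3.2 on each interval, stopping the simulated adversary at the end of that interval. The regret of the pooled proposal there is at most $C\sqrt{\ell b^{(j)}}\le C^2\ell/\beta+\beta b^{(j)}$. Summing over the intervals,
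$$\mathcal R(T)\le10\sigma\sqrt{SDT\log(MT)}+6B+\frac{SC^2DT\ell}B .$$
Take $B=\min\{T,C\sqrt{SDT\ell}\}$. $\blacksquare$

## C Proofs of Section 4

### C.1 Proof of Lemma 4.4

Modify the interaction so that, from the first action that overdraws, no further reward is revealed. This changes neither the probability of overdrawing nor anything that happens earlier. In the modified process the learner sees at most $n=L/(32\Delta^2)$ rewards of the hidden pair and at most $L/2$ probes.

**The posterior stays spread out.** Consider the history before round $t$. Let $V$ be the set of keys consistent with the probes. It is an affine subspace with $|V|\ge2^{L/2}$. Let $\Lambda(\theta')$ be the likelihood ratio of the observed hidden-pair rewards under key $\theta'$ against fair coins. Let $\bar\Lambda$ be the average of $\Lambda$ over $V$.

Then $\bar\Lambda$ is the likelihood ratio of the history under $P$ against $P_0$. The posterior under $P$ is
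$$\pi_t(\theta')=\frac{\Lambda(\theta')}{|V|\,\bar\Lambda},\qquad\theta'\in V .$$
In particular $\mathbb E_P[1/\bar\Lambda]\le1$. Under $P$, each hidden-pair reward multiplies $\Lambda(\theta)$ by a factor whose conditional mean, given $\theta$ and the past, is $1+4\Delta^2$. So $\mathbb E_P\Lambda(\theta)\le(1+4\Delta^2)^n\le e^{L/8}$. By the Cauchy–Schwarz inequality,
$$\mathbb E_P\,\pi_t(\theta)\le\mathbb E_P\sqrt{\pi_t(\theta)}\le2^{-L/4}e^{L/16}\le e^{-L/10}\le\frac1{64T}.$$

Let $h_t=\sum_{\theta'}\pi_t(\theta')\chi_{\theta'}(\xi_t)$ be the posterior mean of $\chi_\theta(\xi_t)$. The vector $\xi_t$ is uniform and independent of the history, and the functions $\chi_{\theta'}$ are orthonormal. Therefore
$$\mathbb E_Ph_t^2=\mathbb E_P\sum_{\theta'}\pi_t(\theta')^2=\mathbb E_P\,\pi_t(\theta)\le\frac1{64T}.\tag{7}$$

**The two laws are close.** Condition on the history, the context and the action in round $t$.

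- A hidden-pair reward has mean $\frac12\pm\Delta h_t$ under $P$ and is a fair coin under $P_0$. The KL divergence is at most $4\Delta^2h_t^2\le h_t^2$.
- For a probe with $\xi_t$ in the span of the earlier probes, the outcome is determined and is the same under both laws.
- For any other probe, the revealed sign has mean $h_t$ under $P$ and is uniform under $P_0$. The divergence is at most $h_t^2$.
- All other observations contribute zero.

By the chain rule and (7), the total divergence is at most $1/64$. By Pinsker's inequality, the total variation distance is at most $1/8$. So under $P$ the learner never overdraws with probability at least $5/8$.

**Regret.** The regret of every round is nonnegative. Suppose the learner has not overdrawn up to and including its action in round $t$. Given the history, the context and this action, the expected regret of the round is at least $\Delta(1-|h_t|)$ for the hidden pair. It is at least $\Delta/2$ for every other action. In both cases it is at least $\Delta/2-\Delta|h_t|$.

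By (7), $\mathbb E_P|h_t|\le1/8$. The regret is therefore at least $\Delta T(\frac5{16}-\frac18)\ge\Delta T/8$. $\blacksquare$

### C.2 Proof of Theorem 4.1

Let $m=\lfloor(K-1)/2\rfloor\ge K/4$ and $L=\lfloor C^2/9\rfloor$. Then $L\ge C^2/10\ge10\log(64T)$. The context is $\xi\in\{0,1\}^L$. There is a safe action, and there are $m$ pairs $(j,+),(j,-)$. Any remaining action pays $0$.

**Bases.** One base always plays the safe action. For $j\in[m]$, base $j$ runs anytime EXP4 on the two actions of pair $j$, with the policies $\xi\mapsto(j,\chi_\theta(\xi))$ for $\theta\in\{0,1\}^L$. Its robustness constant is $2\sqrt{2L\log2}\le3\sqrt L\le C$. We duplicate these instances until there are $M$ bases.

**Environments.** Put $\Delta=\min\{\frac12,\frac{mL}{256B}\}$. The safe action pays $\frac12+\frac\Delta2$. In the null environment all pairs have fair-coin rewards. In environment $(j,\theta)$, pair $j$ is the hidden pair with key $\theta$, and the other pairs are unchanged. There are no probes. The optimal policy in environment $(j,\theta)$ belongs to the class of base $j$, so that base is $(C,1/2)$-robust.

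**Regret.** In the null environment the safe action is optimal, and each play of a pair costs $\Delta/2$. So some pair $j$ is played at most $2B/(m\Delta)$ times in expectation. By Markov's inequality, the learner overdraws this pair with probability at most
$$\frac{2B}{m\Delta}\cdot\frac{32\Delta^2}L=\frac{64B\Delta}{mL}\le\frac14 .$$
By Lemma 4.4, the regret in environment $(j,\theta)$ is at least $\Delta T/8$ on average over $\theta$, and hence for some $\theta$. Since $mL\ge KC^2/40$, the theorem follows. $\blacksquare$

### C.3 Proof of Theorem 4.2

Let $m=\lfloor K/3\rfloor$. Let $G$ be the least integer with
$$G\ge2,\qquad G^2\ge\frac{5200\,T}{C^2M},\qquad G^3\ge\frac{5200\,T}{C^2m}.$$
Put $\Delta=1/G$, $L=\lceil C^2G/20\rceil$ and $M'=\min\{M,mG\}$. These choices give
$$L\ge10\log(64T),\qquad L+2\le C^2G/9,\qquad260\,\Delta T\le LM'.\tag{8}$$

**Environments.** The context is $(u,\xi)$, uniform on $[G]\times\{0,1\}^L$. For each $j\in[m]$ there are three actions, $(j,+)$, $(j,-)$ and $(j,0)$. Any remaining action pays $0$.

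Each index $(j,u)\in[m]\times[G]$ has an independent uniform key $\theta^{j,u}$. In context $(u,\xi)$, action $(j,0)$ pays $(1+\chi_{\theta^{j,u}}(\xi))/8$. It is thus a probe of that key.

In the null environment all the actions $(j,\pm)$ have fair-coin rewards. In environment $i=(j,u_0)$, the actions $(j,\pm)$ instead form the hidden pair with key $\theta^i$, in every context.

Choose a set $I\subseteq[m]\times[G]$ of size $M'$ in which each $j$ occurs at most $\lceil M'/m\rceil$ times. Each $j$ then accounts for a fraction of $I$ that is at most $2/\min\{m,M\}\le2G/M'$.

**Bases.** For $i=(j,u_0)\in I$, base $i$ begins by playing $(j,0)$ when $u=u_0$ and $(j,+)$ otherwise. Once its probed vectors span $\mathbb F_2^L$, it solves for $\theta^i$. From then on it plays $(j,\chi_{\theta^i}(\xi))$. We duplicate these bases until there are $M$.

Let $\tau$ be the length of the first phase. The expected number of uniform vectors needed to span $\mathbb F_2^L$ is $\sum_{r=1}^L(1-2^{-r})^{-1}\le L+2$. Hence $\mathbb E\tau\le G(L+2)$.

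Consider environment $i$ or the null environment, with any fixed keys. Each round of the first phase has conditional expected regret at most $1/G+2\Delta=3\Delta$, and later rounds have none. So for any stopping time $N\le T$, the regret of base $i$ is at most
$$3\Delta\min\{\mathbb EN,\ G(L+2)\}\le3\sqrt{\frac{(L+2)\,\mathbb EN}G}\le C\sqrt{\mathbb EN},$$
where we used (8). Every one of these environments therefore has a $C$-good base.

**Regret.** Suppose a learner has regret below $\Delta T/8$ in the null environment and in every environment $i\in I$, for all values of the keys. Consider the null environment with random keys, and let $i$ be uniform on $I$.

Each probe costs at least $1/4$, so the learner makes at most $\Delta T/2$ probes in expectation. The expected number of probes of key $\theta^i$ is thus at most $\Delta T/(2M')$. The expected number of plays of the pair belonging to $i$ is at most $2GT/M'$. By Markov's inequality and (8), the probability of overdrawing for $i$ is at most
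$$\frac{\Delta T}{2M'}\cdot\frac2L+\frac{2GT}{M'}\cdot\frac{32\Delta^2}L=\frac{65\,\Delta T}{LM'}\le\frac14 .$$

Fix an $i\in I$ for which this probability is at most $1/4$. Apply Lemma 4.4 with $\theta=\theta^i$, treating the other keys as part of the learner's internal randomness. The regret in environment $i$, averaged over the keys, is at least $\Delta T/8$. This is a contradiction.

The worst-case regret is therefore at least $T/(8G)$. By the choice of $G$ and $m\ge K/5$, this is at least $c_0\min\{T,C\sqrt{MT},(KC^2)^{1/3}T^{2/3}\}$. $\blacksquare$

### C.4 Proof of Proposition 4.3

Let $T_0=\lceil(KC^2)^{1/3}T^{2/3}\rceil$. If $T_0\ge T$ the bound is trivial. Otherwise, play uniformly at random for $T_0$ rounds. Keep one copy of each base, and feed it the round with probability $q(A_t)$, where $q$ is its proposal.

Each round is fed with probability $1/K$, whatever the context and the past. Each base therefore sees an exact run in the true environment. The length $N\sim\mathrm{Bin}(T_0,1/K)$ of this run is independent of the run itself.

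Let $\pi_{i,t}$ be the policy held by base $i$ at the start of round $t$, and let $\bar\pi_i$ be the average of $\pi_{i,1},\dots,\pi_{i,T_0}$. Write $\mathrm{gap}(\pi)$ for the expected one-round regret of a policy $\pi$. For the $C$-good base,
$$\frac1K\,\mathbb E\sum_{t\le T_0}\mathrm{gap}(\pi_{i_*,t})\le C\,\mathbb E\sqrt N\le C\sqrt{T_0/K}.$$
Thus $\mathbb E\,\mathrm{gap}(\bar\pi_{i_*})\le C\sqrt{K/T_0}$.

In the remaining rounds, run EXP4 on the fixed policies $\bar\pi_1,\dots,\bar\pi_M$. Its regret to each of them is at most $\sqrt{2KT\log M}$ (Bubeck & Cesa-Bianchi, 2012, Theorem 4.2). The total regret is at most
$$T_0+CT\sqrt{K/T_0}+\sqrt{2KT\log M},$$
which gives the claim. $\blacksquare$
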